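\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}

\title{Estimating the Geometric Transportation Cost in Two Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R$ and $B$ be point sets in the grid $\{0,\dots,\Delta\}^d$, for constant $d$, with integer weights at most $U$ and equal total weight. Their transportation distance, or earth mover's distance, is the least cost of moving the weight of $R$ onto $B$. For two decades, the best approximation factor known with polylogarithmic space or communication has been essentially $\log\Delta$, and it was recently proved that no embedding into $\ell_1$ does better. We obtain a nearly quadratic improvement. Each of the following algorithms makes two passes over a stream of insertions and deletions and uses polylogarithmic space:
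\begin{itemize}
\item An $O(\sqrt{\log\Delta})$-approximation under any $L_p$ metric, and an $O(\sqrt{\log\Phi})$-approximation in any doubling metric of spread $\Phi$.
\item An $O(\sqrt{\log n})$-approximation for $n$ points of the grid, regardless of $\Delta$.
\item An $O(\sqrt{\log\Phi\log\log\Phi})$-approximation in the shortest-path metric of any planar or minor-free graph of spread $\Phi$.
\end{itemize}
Each algorithm also yields a two-message protocol with polylogarithmic communication.
\end{abstract}

\section{Introduction}
\label{section:intro}

Let $X=\{0,\dots,\Delta\}^d$ for a constant $d$, and let $\dist(\cdot,\cdot)$ be an $L_p$ metric on $X$. We are given red points $R\subseteq X$ with integer supplies and blue points $B\subseteq X$ with integer demands, where the total supply equals the total demand. A \emph{transportation map} $\tau$ specifies how much each red point sends to each blue point, so that all supplies are used and all demands are met. Its cost is $\sum_{r,b}\tau(r,b)\dist(r,b)$. The least possible cost, which we denote by $T$, is called the \emph{transportation distance} or \emph{earth mover's distance}. It is a standard way of comparing images, shapes and distributions; see~\cite{Vil} for the mathematical background.

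When the input fits in memory, $T$ can be approximated very well. Agarwal and Varadarajan~\cite{AV} and Indyk~\cite{Ind07} used randomly shifted grids to obtain fast constant-factor approximations for unit supplies. Agarwal, Fox, Panigrahi, Varadarajan and Xiao~\cite{AFPVX} extended this approach to arbitrary supplies and to doubling metrics. Andoni et al.~\cite{ANOY} gave a $(1+\eps)$-approximation of the cost in almost linear time, and $(1+\eps)$-approximate maps can now be found in near-linear time~\cite{KNP,FL}.

Much less is known when the input does not fit in memory. In the \emph{turnstile streaming} model, supplies and demands are inserted and deleted in arbitrary order, and the algorithm may read this sequence only a few times. We write $U$ for a bound on the supply or demand at any point. In the related \emph{communication} model, one party holds $R$ and the other holds $B$. A randomly shifted quadtree embeds the transportation distance into $\ell_1$ with expected distortion $O(\log\Delta)$~\cite{Cha,IT}. Indyk~\cite{Ind04} used this to obtain a one-pass $O(\log\Delta)$-approximation in polylogarithmic space, and he asked whether a constant factor is possible~\cite{Sub}. Andoni, Do Ba, Indyk and Woodruff~\cite{ABIW} obtained a factor $O(1/\eps)$ with about $\Delta^{\eps}$ space. For polylogarithmic space this is no better than $\log\Delta/\log\log\Delta$. To our knowledge, no better factor has been published for polylogarithmic space with any number of passes, or for polylogarithmic communication with any number of rounds.

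The embedding approach cannot be improved. Naor and Schechtman~\cite{NS} showed that every embedding of the planar transportation distance into $\ell_1$ has distortion $\Omega(\sqrt{\log\Delta})$. Gartland and Ostrovskii~\cite{GO} recently raised this to the optimal $\Omega(\log\Delta)$; see also~\cite{GORY}. It is also known that sketches of constant size cannot achieve a constant factor~\cite{AKR}. This leaves open whether a nearly logarithmic factor is inherent in small space. We show that it is not.

\paragraph{Our results.}
We give three algorithms. Each makes two passes over a turnstile stream and uses polylogarithmic space.

The first and main result (Section~\ref{section:main}) is an $O(\sqrt{\log\Delta})$-approximation of $T$. It also gives a protocol with two messages of polylogarithmic length. It extends to any doubling metric, with $\Delta$ replaced by the \emph{spread} $\Phi$, the ratio of the largest to the smallest distance.

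The quadtree estimate loses a logarithmic factor because it solves each scale on its own. In dual terms, it adds up one Lipschitz function per scale, and the slopes of these functions can accumulate. We choose the functions in order from coarse to fine, and we charge each scale for increasing a slope that is already large. With $h$ scales, this keeps the slopes that matter close to $\sqrt h$ rather than $h$, and it costs only a constant factor in the dual objective. Each choice depends only on a few nearby choices at coarser scales. Hence the first pass can sample some of the choices and the second pass can work them out.

The second result (Section~\ref{section:spread}) removes $\Delta$ from the approximation factor. If the input has at most $n$ points, we obtain an $O(\sqrt{\log n})$-approximation. The reduction follows the internal and external subproblems, and the safe grids, of~\cite{AV,AFPVX}.

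The third result (Section~\ref{section:planar}) is an $O(\sqrt{\log\Phi\log\log\Phi})$-approximation in every metric of bounded Nagata dimension. These metrics need not be doubling, and they include the shortest-path metrics of planar and minor-free graphs.

We do not obtain a constant factor, and we do not improve the bound for a single pass.

Several ingredients come from earlier work. Penalizing large slopes exponentially, and correcting them with a crude linear routing, is the basis of the algorithms of Sherman~\cite{She}, Khesin, Nikolov and Paramonov~\cite{KNP}, and Zuzic~\cite{Zuz}. Those algorithms make polylogarithmically many rounds over all scales and keep the whole instance in memory. The hyperbolic cosine potential goes back to Spencer's balancing games~\cite{Spe}. Routing along products of partitions of unity is used by Rozho\v{n} et al.~\cite{RGHZL}. Indyk~\cite{Ind07} estimates $T$ by sampling subproblems, and Chen et al.~\cite{CJLW} sample in one pass and evaluate in a second, in high dimensions. Our contribution is the analysis showing that a \emph{single} sweep over the scales already gains a square root (Lemmas~\ref{lemma:potential}--\ref{lemma:upper}), together with the fact that a single sweep can be evaluated locally.

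\section{An $O(\sqrt{\log\Delta})$-Approximation}
\label{section:main}

All $L_p$ metrics agree up to a factor $d$, so we let $\dist$ be the $L_\infty$ metric. Let $\mu(x)$ be the supply at $x$ minus the demand at $x$. Then $\sum_x\mu(x)=0$. For $f:X\to\reals$, write $\ip f\mu=\sum_x f(x)\mu(x)$. By Kantorovich duality,
\begin{equation}
\label{equation:dual}
T=\|\mu\|:=\max\{\ip f\mu : f\text{ is $1$-Lipschitz}\}.
\end{equation}
We also use the fact that a Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

We first describe the estimator as if the whole input were available. We then bound its error, and finally we show how to evaluate it in two passes. Constants, including those in exponents, may depend on $d$.

Fix integers $s\ge2$ and $h\ge1$, and enlarge the grid so that $\Delta=s^h$. For $0\le i\le h$, let $r_i=s^{h-i}$ be the \emph{radius} of level $i$. Let $N_0$ consist of the origin $z$ alone, with $\varphi_{0,z}\equiv1$. For $i\ge1$, let $N_i$ be the set of points of $X$ whose coordinates are multiples of $r_i$, and for $z\in N_i$ let
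\[
\varphi_{i,z}(x)=\prod_{k=1}^d\max\{0,\,1-|x_k-z_k|/r_i\}.
\]

\begin{observation}
\label{observation:partition}
There is a constant $c\ge2$ for which the following hold.
\begin{enumerate}
\item $|N_0|=1$, $N_h=X$, and $\varphi_{h,z}$ is the indicator function of $z$.
\item For each $i$, the functions $\varphi_{i,z}$ are nonnegative and sum to $1$. Moreover, $\varphi_{i,z}(x)=0$ if $\dist(x,z)>r_i$.
\item $\sum_{z\in N_i}|\varphi_{i,z}(x)-\varphi_{i,z}(y)|\le c\,\dist(x,y)/r_i$ for all $x,y\in X$.
\item For $t\ge1$, a ball of radius $tr_i$ contains at most $ct^d$ points of $N_i$.
\end{enumerate}
\end{observation}

For the third property, change one coordinate at a time. A change of $t$ in one coordinate contributes at most $2t/r_i$ to the sum. The other properties are immediate. We use no other facts about the geometry of $X$.

\subsection{A high-level description}
\label{subsection:description}

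\paragraph{Arcs and subproblems.}
For $0\le i<h$, an \emph{arc} of level $i$ is a triple $e=(i,z,z')$ with $z\in N_i$, $z'\in N_{i+1}$ and $\dist(z,z')\le2r_i$. Its \emph{endpoints} are $z$ and $z'$. Define
\[
\chi_e=\varphi_{i,z}\,\varphi_{i+1,z'},\qquad a_e=\ip{\chi_e}{\mu},\qquad \nu_e=2r_i|a_e|,\qquad \nu=\sum_e\nu_e .
\]
We call $\nu_e$ the \emph{weight} of $e$. The product $\varphi_{i,z}\varphi_{i+1,z'}$ vanishes if $(i,z,z')$ is not an arc, so the functions $\chi_e$ of each level sum to $1$. We will see that the numbers $a_e$ form a flow that routes $\mu$, although its cost may be much larger than $T$.

A \emph{subproblem} of level $i<h$ is a pair $v=(i,z)$ with $z\in N_i$. Its arcs are those of the form $(i,z,z')$, and its \emph{support} is the set on which $\varphi_{i,z}>0$. Its set of \emph{candidate functions} is
\[
\cG_v=\Bigl\{\sum_{e=(i,z,z')}\bigl(f(z')-f(z)\bigr)\chi_e \;:\; f\text{ is $1$-Lipschitz}\Bigr\}.
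\]
The algorithm chooses one function $g_v\in\cG_v$ for each subproblem. The estimate is
\[
Z=\ip G\mu,\qquad\text{where } G=\sum_{i=0}^{h-1}G_i \text{ and } G_i=\sum_{v\text{ of level }i}g_v .
\]
Lemma~\ref{lemma:basic} below provides a constant $\kappa\ge1$ such that every $G_i$ is $\kappa$-Lipschitz, and it shows that $\nu\le AT$ for $A=4csh$.

\paragraph{Monitors.}
To keep the slopes of the $G_i$ from adding up, we watch certain pairs of points. For $x\in X$, let
\[
Y(x)=\{y\ne x : y\in N_{j+1}\text{ and }\dist(x,y)\le2r_j\text{ for some }0\le j<h\}.
\]
A \emph{monitor} of an arc $e$ is a triple $m=(e,x,y)$, where $x$ is an endpoint of $e$ and $y\in Y(x)$. Its \emph{points} are $x$ and $y$, and its weight is $\nu_m=\nu_e$. Each arc has at most $M=2ch(2s)^d$ monitors.

The monitor $m$ is \emph{active} at level $i$ if $\dist(x,y)\le r_i$. Its active levels therefore form a prefix of $0,\dots,h-1$. For a function $g$, let
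\[
D_ig(m)=\begin{cases}\dfrac{g(x)-g(y)}{\dist(x,y)}&\text{if $m$ is active at level $i$,}\\[2mm] 0&\text{otherwise.}\end{cases}
\]
The \emph{slope} of $m$ before level $i$ is $p_i(m)=\sum_{j<i}D_jG_j(m)$.

\paragraph{Penalties.}
Let $\Lambda=\log_2(sh)$, and set
\begin{equation}
\label{equation:parameters}
\alpha=\frac{\min\{1,\sqrt{\Lambda/h}\}}{2\kappa},\qquad
\beta=\alpha^2\kappa^2,\qquad
\theta_i=\frac{\alpha}{24MA}\,(1+2\beta)^{-i},\qquad
K=\frac1\alpha\ln\frac{8\kappa h}{\theta_h}.
\end{equation}
Note that $\alpha\kappa\le1/2$, that $\beta h\le\Lambda/4$, and that $1/\theta_0=(sh)^{O(1)}$. Hence $\alpha K=O(\Lambda)$, which gives
\begin{equation}
\label{equation:K}
\exp(\alpha K)=(sh)^{O(1)}\qquad\text{and}\qquad K=O\bigl(\Lambda+\sqrt{h\Lambda}\bigr).
\end{equation}
Let $\psi(p)=\cosh(\alpha p)/\alpha$ for $|p|\le K$, and continue $\psi$ along its tangent lines for $|p|>K$. For $0\le i\le h$, define the \emph{potential} $\Psi_i$ and the \emph{price} $F_i(m)$ of a monitor by
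\[
\Psi_i=\theta_i\sum_m\nu_m\,\psi(p_i(m)),\qquad F_i(m)=\theta_i\,\nu_m\,\psi'(p_i(m)).
\]
For two vectors indexed by monitors, $F\cdot q$ denotes $\sum_mF(m)q(m)$.

\paragraph{The sweep.}
We process the levels $i=0,\dots,h-1$ in order. When level $i$ begins, the prices $F_i$ are determined. Each subproblem $v$ of level $i$ chooses $g_v\in\cG_v$ to maximize its \emph{profit}
\[
L_v(g)=\ip g\mu-F_i\cdot D_ig .
\]
Subproblems of the same level do not interact, and no choice is ever revised. This completes the description of the estimator.

The streaming algorithm will only maximize the profits approximately. Let $\eps_v=\max_{g\in\cG_v}L_v(g)-L_v(g_v)$. We call a sweep \emph{accurate} if $\sum_v\eps_v\le T/12$.

\subsection{Cost analysis}
\label{subsection:analysis}

We show that every accurate sweep satisfies $T/6\le Z\le O(K)\,T$. We begin with the properties of arcs and candidate functions promised above. For $f:X\to\reals$, let $f_i=\sum_{z\in N_i}f(z)\varphi_{i,z}$. Then $f_0$ is constant and $f_h=f$.

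\begin{lemma}
\label{lemma:basic}
There is a constant $\kappa\ge1$ such that the following hold.
\begin{enumerate}[A.]
\item For every $f:X\to\reals$, we have $\ip f\mu=\sum_{e=(i,z,z')}a_e\,(f(z')-f(z))$. Moreover, $\nu\le AT$.
\item If $f$ is $1$-Lipschitz, then each $f_i$ is $\kappa$-Lipschitz, and $f_{i+1}-f_i$ is a sum of candidate functions, one for each subproblem of level $i$.
\item For any choice of candidate functions, $G_i$ is $\kappa$-Lipschitz and $|G_i|\le2r_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since the functions $\varphi_{i,z}$ of each level sum to $1$,
\begin{equation}
\label{equation:increment}
f_{i+1}-f_i=\sum_{e=(i,z,z')}\bigl(f(z')-f(z)\bigr)\chi_e .
\end{equation}
Summing over $i$ and using $\ip{f_0}\mu=0$ gives the identity in A. Grouping the terms by $z$ gives the decomposition in B.

By the product rule and Observation~\ref{observation:partition},
\begin{equation}
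\label{equation:variation}
\sum_{e\text{ of level }i}|\chi_e(x)-\chi_e(y)|\le\frac{c\,\dist(x,y)}{r_i}+\frac{c\,\dist(x,y)}{r_{i+1}}\le\frac{2cs\,\dist(x,y)}{r_i}.
\end{equation}
Thus the function $\sum_i\sum_{e\text{ of level }i}2r_i\sign(a_e)\chi_e$ is $4csh$-Lipschitz. Its pairing with $\mu$ equals $\nu$, so $\nu\le AT$ by \eqref{equation:dual}.

Now let $f$ be $1$-Lipschitz, so that $|f_i-f|\le r_i$. If $\dist(x,y)\ge r_i$, then $|f_i(x)-f_i(y)|\le3\,\dist(x,y)$. Otherwise write
\[
f_i(x)-f_i(y)=\sum_z\bigl(f(z)-f(x)\bigr)\bigl(\varphi_{i,z}(x)-\varphi_{i,z}(y)\bigr).
\]
Only points $z$ within distance $2r_i$ of $x$ contribute, so the sum is at most $2c\,\dist(x,y)$ in absolute value. Hence $f_i$ is $2c$-Lipschitz, which completes B.

A candidate function of $(i,z)$ has the form $g=\varphi_{i,z}\,(f_{i+1}-f(z))$, and $|f_{i+1}-f(z)|\le2r_i$ on the support. This gives $|G_i|\le2r_i$. For $x$ in the support and any $y$,
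\[
|g(x)-g(y)|\le2r_i\,|\varphi_{i,z}(x)-\varphi_{i,z}(y)|+|f_{i+1}(x)-f_{i+1}(y)|\le4c\,\dist(x,y).
\]
At most $2c$ subproblems of level $i$ have $x$ or $y$ in their support. So we may take $\kappa=8c^2$.
\end{proof}

\paragraph{The potential.}
The function $\psi$ is positive, and it satisfies $|\psi'|\le\alpha\psi$ everywhere and $0\le\psi''\le\alpha^2\psi$ except at $\pm K$. The first inequality gives $\psi(p+q)\le\exp(\alpha\kappa)\psi(p)\le2\psi(p)$ whenever $|q|\le\kappa$. For such $q$, the second inequality then gives
\begin{align}
\psi(p+q)&\le(1+\beta)\psi(p)+\psi'(p)\,q,\label{equation:taylor}\\
\kappa\,|\psi'(p+q)-\psi'(p)|&\le2\beta\,\psi(p).\label{equation:smooth}
\end{align}

Let $P=\sum_v\max_{g\in\cG_v}L_v(g)$ be the total available profit. Since $0\in\cG_v$, we have $P\ge0$. The next lemma says that $Z$ pays for this profit and for the potentials of all levels. The decay of the factors $\theta_i$ is what produces the sum over the levels.

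\begin{lemma}
\label{lemma:potential}
In an accurate sweep, $\;P+\Psi_h+\beta\sum_{i=0}^{h-1}\Psi_i\le Z+T/6$.
\end{lemma}
\begin{proof}
Let $q_i=D_iG_i=p_{i+1}-p_i$. By Lemma~\ref{lemma:basic}C, $|q_i(m)|\le\kappa$ for every monitor $m$. Since $(1+2\beta)\theta_{i+1}=\theta_i$, inequality \eqref{equation:taylor} gives
\[
(1+2\beta)\Psi_{i+1}\le(1+\beta)\Psi_i+F_i\cdot q_i .
\]
Summing over $i$ and using $\beta\le1/4$,
\[
\sum_{i<h}F_i\cdot q_i\ge(1+2\beta)(\Psi_h-\Psi_0)+\beta\sum_{i<h}\Psi_i\ge\Psi_h+\beta\sum_{i<h}\Psi_i-2\Psi_0 .
\]
By the definition of the profits and by accuracy,
\[
Z=\sum_vL_v(g_v)+\sum_{i<h}F_i\cdot q_i\ge P-\frac T{12}+\sum_{i<h}F_i\cdot q_i .
\]
Finally, $\Psi_0\le\theta_0M\nu/\alpha\le T/24$, by \eqref{equation:parameters} and Lemma~\ref{lemma:basic}A.
\end{proof}

\paragraph{The estimate is large.}
We compare the sweep with an optimal dual solution. At a single level, this solution may be charged a high price. However, its slopes have bounded partial sums and the prices change slowly, so most of these charges cancel.

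\begin{lemma}
\label{lemma:lower}
In an accurate sweep, $Z\ge T/6$.
\end{lemma}
\begin{proof}
Let $f$ be $1$-Lipschitz with $\ip f\mu=T$, and let $\gamma_i=f_{i+1}-f_i$. By Lemma~\ref{lemma:basic}B, $\gamma_i$ is a sum of candidate functions, one for each subproblem of level $i$. Therefore
\begin{equation}
\label{equation:compare}
T=\sum_{i<h}\ip{\gamma_i}\mu\le P+\sum_{i<h}F_i\cdot D_i\gamma_i .
\end{equation}
Let $b_k=\sum_{i<k}D_i\gamma_i$, so that $b_0=0$. The active levels of a monitor $m=(e,x,y)$ form a prefix, and $f_0$ is constant. Hence $b_k(m)=(f_j(x)-f_j(y))/\dist(x,y)$ for some $j\le k$, and so $|b_k(m)|\le\kappa$. Summation by parts gives
\begin{align*}
\sum_{i<h}F_i\cdot(b_{i+1}-b_i)
&=F_h\cdot b_h+\sum_{i<h}(F_i-F_{i+1})\cdot b_{i+1}\\
&\le\kappa\|F_h\|_1+\kappa\sum_{i<h}\|F_i-F_{i+1}\|_1 .
\end{align*}
From $|\psi'|\le\alpha\psi$ we get $\kappa\|F_h\|_1\le\Psi_h/2$. From \eqref{equation:smooth} and $\theta_i-\theta_{i+1}\le2\beta\theta_i$ we get
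\begin{align*}
\kappa\|F_i-F_{i+1}\|_1
&\le\kappa\,\theta_{i+1}\sum_m\nu_m\bigl|\psi'(p_i(m))-\psi'(p_{i+1}(m))\bigr|
+\kappa\,(\theta_i-\theta_{i+1})\sum_m\nu_m\bigl|\psi'(p_i(m))\bigr|\\
&\le2\beta\Psi_i+2\beta\,\alpha\kappa\,\Psi_i\;\le\;3\beta\Psi_i .
\end{align*}
Substituting into \eqref{equation:compare} and applying Lemma~\ref{lemma:potential},
\[
T\le P+\frac{\Psi_h}2+3\beta\sum_{i<h}\Psi_i\le3Z+\frac T2.\qedhere
\]
\end{proof}

\paragraph{The estimate is small.}
The function $G$ need not be $O(K)$-Lipschitz everywhere. We show that it is $O(K)$-Lipschitz on a set that carries almost all of the flow $(a_e)$. Call an arc \emph{good} if all of its monitors satisfy $|p_h(m)|\le K$, and \emph{bad} otherwise. Let $S$ be the set of endpoints of good arcs.

\begin{lemma}
\label{lemma:good}
The restriction of $G$ to $S$ is $K'$-Lipschitz, where $K'=3(K+8)$.
\end{lemma}
\begin{proof}
Let $x\in S$ and $y\in Y(x)$. These are the points of a monitor of a good arc. The active levels of this monitor contribute at most $K\,\dist(x,y)$ to $|G(x)-G(y)|$. By Lemma~\ref{lemma:basic}C, the other levels contribute at most $\sum_{i:\,r_i<\dist(x,y)}4r_i\le8\,\dist(x,y)$. Hence
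\begin{equation}
\label{equation:monitor}
|G(x)-G(y)|\le(K+8)\,\dist(x,y)\qquad\text{for all }x\in S\text{ and }y\in Y(x)\cup\{x\}.
\end{equation}
Let $x,x'\in S$ be at distance $\ell\ge1$, and choose $j$ with $r_{j+1}\le\ell\le r_j$. Choose $y\in N_{j+1}$ with $\varphi_{j+1,y}(x)>0$. Then $\dist(x,y)\le\ell$ and $\dist(x',y)\le2\ell\le2r_j$. So \eqref{equation:monitor} applies to both $(x,y)$ and $(x',y)$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lemma:upper}
In an accurate sweep, $Z\le2K'T$.
\end{lemma}
\begin{proof}
The function $G$ is $\kappa h$-Lipschitz, so $Z\le\kappa hT$. We may therefore assume that $K'\le\kappa h$.

Let $\nu_{\mathrm{bad}}$ be the total weight of the bad arcs. Each bad arc has a monitor with $\psi(p_h(m))\ge\psi(K)\ge\exp(\alpha K)$, where we used $\alpha\le1/2$. By the choice of $K$,
\[
\Psi_h\ge\theta_h\exp(\alpha K)\,\nu_{\mathrm{bad}}=8\kappa h\,\nu_{\mathrm{bad}} .
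\]
On the other hand, Lemmas~\ref{lemma:potential} and~\ref{lemma:lower} give $\Psi_h\le Z+T/6\le2Z$. Hence $\nu_{\mathrm{bad}}\le Z/(4\kappa h)$.

By Lemma~\ref{lemma:good}, there is a $K'$-Lipschitz function $\tilde G$ on $X$ that agrees with $G$ on $S$. The difference $G-\tilde G$ is $2\kappa h$-Lipschitz, and it vanishes at both endpoints of every good arc. By Lemma~\ref{lemma:basic}A,
\[
Z=\ip{\tilde G}\mu+\ip{G-\tilde G}\mu\le K'T+2\kappa h\,\nu_{\mathrm{bad}}\le K'T+Z/2.\qedhere
\]
\end{proof}

Together with \eqref{equation:K}, Lemmas~\ref{lemma:lower} and~\ref{lemma:upper} give the following.

\begin{corollary}
\label{corollary:ratio}
Every accurate sweep satisfies $T/6\le Z\le O\bigl(\Lambda+\sqrt{h\Lambda}\bigr)\,T$, where $\Lambda=\log_2(sh)$.
\end{corollary}

\subsection{A two-pass implementation}
\label{subsection:implementation}

There are far too many subproblems to run the sweep. Instead, we use a few random seeds to \emph{define} one accurate sweep, and we evaluate it at sampled arcs. We need one standard tool.

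\begin{lemma}
\label{lemma:sketch}
Let $w\in\mathbb Z^N$ have entries of absolute value at most $W$, and let $\eta,\delta\in(0,1)$. There is a randomized linear sketch of $w$ whose seed length, size, update time and decoding time are polynomial in $\eta^{-1}\log(NW/\delta)$, with the following property. The sketch returns a number $\hat\nu$ and indices $e_1,\dots,e_t$. For every function $u:\{1,\dots,N\}\to[-1,1]$ that does not depend on the seed, with probability at least $1-\delta$,
\[
\Bigl|\frac{\hat\nu}t\sum_{k=1}^tu(e_k)-\sum_e|w_e|\,u(e)\Bigr|\le\eta\,\|w\|_1 .
\]
\end{lemma}
\begin{proof}
The $\ell_1$ sketch of~\cite{Ind06} gives $\hat\nu=(1\pm\eta/4)\|w\|_1$ with probability $1-\delta/2$. For $w\ne0$, an $\ell_1$ sampler~\cite{MW,JST} returns an index whose distribution is within total variation distance $\eta/8$ of $(|w_e|/\|w\|_1)_e$. Both are linear sketches within the stated bounds. Run $t=O(\eta^{-2}\log(2/\delta))$ independent samplers and apply Hoeffding's inequality.
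\end{proof}

We apply Lemma~\ref{lemma:sketch} to the vector $w$ with $w_e=2r_ia_e$, for which $|w_e|=\nu_e$, and to restrictions of this vector. It is a linear function of $\mu$, and each stream update changes $O(h)$ of its entries. After multiplication by $\Delta^{2d}$, its entries are integers with $O(\log(\Delta U))$ bits. We take $\delta=1/(20(N+1))$, where $N\le h|X|^2$ is the number of arcs.

\paragraph{Defining the sweep.}
Let $v$ be a subproblem of level $i$. A monitor is \emph{relevant} to $v$ if it is active at level $i$ and has a point in the support of $v$. Let $E_v$ be the set of arcs that have a monitor relevant to $v$, and let $\nu(E_v)$ be their total weight.

A candidate function of $v$ has the form $g=\sum_{e'}t_{e'}\cdot2r_i\chi_{e'}$, where $e'$ ranges over the arcs of $v$ and $|t_{e'}|\le1$. Its profit is
\[
L_v(g)=\sum_{e'}t_{e'}\Bigl(w_{e'}-\sum_{e\in E_v}\nu_e\,u_{e'}(e)\Bigr),
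\quad\text{where}\quad
u_{e'}(e)=\theta_i\sum_{m\text{ of }e}\psi'(p_i(m))\,D_i(2r_i\chi_{e'})(m).
\]
Only monitors relevant to $v$ contribute to the last sum. Since $|\psi'|\le\exp(\alpha K)$ and $\theta_i\le1$, inequalities \eqref{equation:K} and \eqref{equation:variation} give
\[
|u_{e'}(e)|\le H:=4csM\exp(\alpha K)=(sh)^{O(1)}.
\]
This bound is the reason for continuing $\psi$ linearly beyond $K$.

Fix one independent random seed for each level. The \emph{record} of $v$ consists of the exact values $w_{e'}$ for the arcs $e'$ of $v$, and the sketch of the restriction of $w$ to $E_v$. The sketch is computed with the seed of level $i$. The subproblem uses it to estimate each sum $\sum_{e\in E_v}\nu_eu_{e'}(e)$, and it chooses the function $g_v$ of largest estimated profit.

This last step is a linear program. Its $O(s^d)$ variables are the values of a $1$-Lipschitz function at the endpoints of the arcs of $v$, so it is the dual of a small transportation problem. We solve it by a fixed deterministic algorithm. Thus $\mu$ and the $h$ seeds determine all the functions $g_v$.

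\begin{lemma}
\label{lemma:accurate}
For a suitable $\eta=(sh)^{-O(1)}$, this sweep is accurate with probability at least $1-N\delta$.
\end{lemma}
\begin{proof}
For an arc $e'$ of level $i$, the function $u_{e'}$ depends only on the seeds of the levels below $i$. Apply Lemma~\ref{lemma:sketch} to $u_{e'}/H$ and take a union bound over the arcs $e'$. With probability at least $1-N\delta$, every estimate made by every subproblem $v$ has error at most $\eta H\nu(E_v)$. A subproblem has at most $M$ arcs, so $\eps_v\le2M\eta H\nu(E_v)$.

A monitor is relevant to at most $2c$ subproblems of each level. Hence each arc lies in at most $2cMh$ of the sets $E_v$, and
\[
\sum_v\eps_v\le4cM^2hH\eta\,\nu\le4cM^2hHA\,\eta\,T .
\]
This is at most $T/24$ for $\eta=1/(96cM^2hHA)$. The remaining slack of $T/24$ allows us to compute each value $u_{e'}(e)$ only up to an additive error $\eta H/2$.
\end{proof}

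\paragraph{Evaluating one subproblem.}
For a subproblem $v_0=(k,z_0)$, define
\[
\Gamma(v_0)=\{(i,z) : i\le k,\ z\in N_i,\ \dist(z,z_0)\le4r_i\}.
\]
This set contains $v_0$, it has $O(h)$ members, and it does not depend on the input.

\begin{lemma}
\label{lemma:local}
The function $g_{v_0}$ can be computed from the seeds and the records of the subproblems in $\Gamma(v_0)$.
\end{lemma}
\begin{proof}
We compute $g_v$ for all $v=(i,z)\in\Gamma(v_0)$ in order of level. Besides the record of $v$, we need the slopes $p_i(m)$ of some monitors relevant to $v$. Both points of such a monitor are within distance $2r_i$ of $z$, and hence within distance $6r_i$ of $z_0$. Suppose that a subproblem $(j,z')$ with $j<i$ has one of these points in its support. Since $r_i\le r_j/2$, we have $\dist(z',z_0)\le6r_i+r_j\le4r_j$. So $(j,z')$ belongs to $\Gamma(v_0)$, and its function has already been computed.
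\end{proof}

The sketch in a record may return arcs of any level. We use only the positions of these arcs and never the functions chosen at their subproblems. This is why no further pass is needed.

\paragraph{The two passes.}
For an arc $e$ of a subproblem $v$, let $t_e\in[-1,1]$ be its coefficient in $g_v$, as above. Then
\[
Z=\sum_et_ew_e=\sum_e\nu_e\,u(e),\qquad\text{where } u(e)=t_e\sign(w_e)\in[-1,1].
\]
The algorithm is as follows.
\begin{enumerate}
\item In the first pass, sketch $w$ with a seed independent of the level seeds. Obtain $\hat\nu$ and arcs $e_1,\dots,e_t$, and let $v_k$ be the subproblem of $e_k$.
\item In the second pass, compute the records of all subproblems in $\Gamma(v_1)\cup\dots\cup\Gamma(v_t)$.
\item Compute each $u(e_k)$ by Lemma~\ref{lemma:local}. Set $\hat Z=(\hat\nu/t)\sum_ku(e_k)$ and return $12\hat Z$.
\end{enumerate}
The function $u$ does not depend on the seed of the first pass. Hence, with probability at least $1-(N+1)\delta=19/20$, the sweep is accurate and $|\hat Z-Z|\le\eta\nu\le T/12$. By Corollary~\ref{corollary:ratio}, the output then lies between $T$ and $O(\Lambda+\sqrt{h\Lambda})\,T$.

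The algorithm stores $h+1$ seeds and $O(th)$ records. Its space, its time per update and its final computation time are all polynomial in $s$, $h$ and $\log(\Delta U)$.

It remains to choose $s$. In terms of the original side length $\Delta\ge2$, take $s=\max\{2,\lceil\log_2\Delta\rceil\}$ and $h=\lceil\log_s\Delta\rceil$. Then $h\le s$, so $\Lambda\le2\log_2s$ and $h\Lambda=O(\log\Delta)$. We have proved the main result.

\begin{theorem}
\label{theorem:main}
Let $d$ be a constant. Suppose that a transportation instance in $\{0,\dots,\Delta\}^d$, with supplies and demands at most $U$, is presented as a turnstile stream. There is a two-pass algorithm that uses $\polylog(\Delta U)$ bits of space and $\polylog(\Delta U)$ time per update, and that returns a number $\hat T$ with
\[
T\le\hat T\le O\bigl(\sqrt{\log\Delta}\bigr)\,T
\]
with probability at least $2/3$. Here $T$ is the optimal cost under any fixed $L_p$ metric.
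\end{theorem}

Everything that the algorithm stores during a pass is a linear function of $\mu$. So suppose that Alice holds $R$ and Bob holds $B$. Alice sends the seeds and her part of the first sketch. Bob completes the sketch and replies with $\hat\nu$, the sampled arcs and his part of the records. Alice then computes the output.

\begin{corollary}
\label{corollary:communication}
Two parties holding $R$ and $B$ can approximate $T$ within a factor $O(\sqrt{\log\Delta})$, with probability at least $2/3$, using two messages of $\polylog(\Delta U)$ bits.
\end{corollary}

The same conversion applies to all the algorithms below.

\subsection{Extension to bounded doubling dimension}
\label{subsection:doubling}

A metric has \emph{doubling dimension} at most $D$ if every ball can be covered by $2^D$ balls of half its radius. Let $(X,\dist)$ be such a metric, with $D$ constant and spread $\Phi$. The metric is known in advance, and only $\mu$ arrives in the stream. We do not charge for read-only data that depend on the metric alone. After scaling and rounding up, which distorts distances by a factor of at most $2$, we may assume that all nonzero distances are integers between $1$ and $\lceil\Phi\rceil$. Choose $s$ and $h$ as above, with $\lceil\Phi\rceil$ as the side length, and let $\Delta=s^h$.

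We only have to supply functions that satisfy Observation~\ref{observation:partition}. Level $0$ consists of an arbitrary point and the constant function $1$. For $i\ge1$, let $N_i$ be a maximal set of points with pairwise distances greater than $r_i/2$, and let
\[
b_z(x)=\max\{0,\,r_i-\dist(x,z)\},\qquad\varphi_{i,z}(x)=b_z(x)\Big/\sum_{z'\in N_i}b_{z'}(x).
\]
By maximality, the denominator is at least $r_i/2$. The first two properties are immediate. A ball of radius $tr_i$ contains at most $(8t)^{O(D)}$ points of $N_i$, which is the fourth property with $O(D)$ in place of $d$. For the third property, note that each $b_z$ is $1$-Lipschitz and that only $O(1)$ of them are nonzero at $x$ or $y$. It then suffices to apply the inequality
\begin{equation}
\label{equation:normalize}
\Bigl\|\frac b{\|b\|_1}-\frac{b'}{\|b'\|_1}\Bigr\|_1\le\frac{2\|b-b'\|_1}{\|b\|_1}
\end{equation}
to the vectors $b=(b_z(x))_z$ and $b'=(b_z(y))_z$.

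To keep the sketched vector integral after scaling, round each value $\varphi_{i,z}(x)$ down to a multiple of $1/\Delta$, and give the remainder to one function that was positive at $x$. This moves the vector $(\varphi_{i,z}(x))_z$ by $O(1/\Delta)$ in $\ell_1$. Since $\dist(x,y)/r_i\ge1/\Delta$ for $x\ne y$, all four properties survive with a larger constant $c$. Finally, $|X|\le\Delta^{O(D)}$. The rest of the section applies without change.

\begin{theorem}
\label{theorem:doubling}
In a fixed metric of constant doubling dimension and spread $\Phi\ge2$, the transportation cost of a turnstile stream can be approximated within a factor $O(\sqrt{\log\Phi})$, with probability at least $2/3$, using two passes and $\polylog(\Phi U)$ bits of working space.
\end{theorem}

\section{An $O(\sqrt{\log n})$-Approximation}
\label{section:spread}

We return to the grid and assume that we know a bound $n\ge2$ on the number of points with $\mu(x)\ne0$ at the end of the stream. We split the instance into many instances, each on a grid of side $O(n)$, and we estimate the sum of their costs. The split is the randomly shifted grid decomposition of~\cite{AV,Ind07,AFPVX}, written as a linear map.

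\subsection{The decomposition}

Let $q=20dn$, and let $J$ be the least integer with $q^{J-1}>\Delta$. Translate the input by a uniformly random vector in $\{0,\dots,q^{J-1}-1\}^d$. For $0\le j\le J$, partition space into half-open cubes of side $q^j$, which we call \emph{$j$-cells}. Let $[x]_j$ be the lowest corner of the $j$-cell that contains $x$. Then $[x]_0=x$, and $[x]_J$ is the origin for every translated point $x$.

Let $\mathbf 1_x$ denote a unit of supply at $x$. For $0\le j<J$ and a $(j+1)$-cell $\pi$, define
\[
\mu_\pi=\sum_{x\in\pi}\mu(x)\bigl(\mathbf 1_{[x]_j}-\mathbf 1_{[x]_{j+1}}\bigr).
\]
In words, we snap the points of $\pi$ to the next finer grid and cancel their surplus at the corner of $\pi$. The surplus reappears in the instance of the parent cell. Each $\mu_\pi$ is balanced, depends linearly on $\mu$, and lies on a grid with $q$ points per side.

\subsection{Cost analysis}

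\begin{lemma}
\label{lemma:split}
We always have $T\le\sum_\pi\|\mu_\pi\|$. With probability at least $9/10$, we also have $\sum_\pi\|\mu_\pi\|\le(6+80d)\,T$.
\end{lemma}
\begin{proof}
The sum $\sum_\pi\mu_\pi$ telescopes to $\mu$. The first claim is therefore the triangle inequality for $\|\cdot\|$.

For the second claim, fix an optimal transportation map between the positive and negative parts of $\mu$ whose support is a forest. It uses at most $n$ pairs. By linearity and the triangle inequality, we may bound the contribution of each pair separately, per unit transported.

Consider a pair $(x,y)$ of length $\ell$. Say that it is \emph{cut at $j$} if $[x]_j\ne[y]_j$. This happens with probability at most $d\ell/q^j$. The contribution of the pair to the instances of the $(j+1)$-cells is zero if it is not cut at $j$. It is at most $\ell+q^j$ if the pair is not cut at $j+1$, and it is at most $2q^{j+1}$ in all cases.

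Let $k$ be the least index with $q^k>\ell$. Call the pair \emph{safe} if it is not cut at $k+1$. The pair is unsafe with probability at most $d/q$, so all pairs are safe with probability at least $19/20$.

For a safe pair, the indices $j\le k-2$ contribute at most $4\ell$ in total, and the indices $j>k$ contribute nothing. The indices $k-1$ and $k$ together contribute at most $2\ell$ if the pair is not cut at $k$, and at most $4q^k$ if it is. Charge each pair $4q^k$ if it is cut at $k$. The expected charge is at most $4d\ell$. By Markov's inequality, the total charge over all units transported is at most $80d\,T$ with probability at least $19/20$.
\end{proof}

We rescale the instance of each $(j+1)$-cell by dividing its coordinates by $q^j$ and multiplying its supplies by $q^j$. This preserves its cost and places it on a copy of $\{0,\dots,q\}^d$.

We then run the algorithm of Section~\ref{section:main} on all these instances together, with $s$ and $h$ chosen for side length $q$. Arcs, monitors and subproblems carry the name of their cell, and the first pass sketches the concatenation of the vectors $w$. The total number $N$ of arcs satisfies $\log N=O(\log(n\Delta))$, and the union bound in Lemma~\ref{lemma:accurate} makes the sweeps of all instances accurate at once. The sampling error is at most $\eta$ times the total weight, which is at most $\sum_\pi\|\mu_\pi\|/12$. Summing Corollary~\ref{corollary:ratio} over the instances and applying Lemma~\ref{lemma:split}, we obtain the following.

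\begin{theorem}
\label{theorem:sparse}
In the setting of Theorem~\ref{theorem:main}, suppose that the final instance has at most $n$ points, where $n\ge2$ is given. Then $T$ can be approximated within a factor $O(\sqrt{\log n})$, with probability at least $2/3$, using two passes and $\polylog(n\Delta U)$ bits of space.
\end{theorem}

\section{Planar and Minor-Free Metrics}
\label{section:planar}

A metric has \emph{Nagata dimension} at most $k$ with constant $C$ if the following holds. For every $\rho>0$, the points can be partitioned into clusters of diameter at most $C\rho$, so that every set of diameter at most $\rho$ meets at most $k+1$ clusters. For every fixed graph, the shortest-path metrics of the edge-weighted graphs that exclude it as a minor have this property, with $k$ and $C$ depending only on the excluded graph~\cite{Liu}.

Let $k$ and $C$ be constants. We adopt the conventions of Section~\ref{subsection:doubling}. A subproblem could now have an unbounded number of arcs, so we let each arc make its own choice, and we take $s$ to be the constant $\lceil32(C+1)\rceil$. Then $h=O(\log\Phi)$.

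\subsection{Changes to the algorithm}

Level $0$ is as before. For $i\ge1$, take a partition for $\rho_i=r_i/(C+1)$, and let $N_i$ contain one point $z$ from each cluster $X_z$. Define $\varphi_{i,z}$ by normalizing the functions
\[
b_z(x)=\max\{0,\,\rho_i/4-\dist(x,X_z)\},
\]
and round the values as in Section~\ref{subsection:doubling}. If $b_z$ is nonzero somewhere in a ball of radius $\rho_i/4$, then $X_z$ meets the concentric ball of radius $\rho_i/2$. Hence:
\begin{quote}
$(*)$\quad A ball of radius $\rho_i/4$ meets the supports of at most $k+1$ functions $\varphi_{i,z}$.
\end{quote}
The first two properties of Observation~\ref{observation:partition} are immediate. The third follows from $(*)$ and \eqref{equation:normalize}, because $\sum_zb_z(x)\ge\rho_i/4$. Property $(*)$ takes the place of the fourth.

We make three changes to Section~\ref{subsection:description}.
\begin{enumerate}
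\item We keep only the arcs with $\chi_e\not\equiv0$. Each arc $e$ of level $i$ is a subproblem of its own. Its support is that of $\chi_e$, and its candidate functions are the functions $t\chi_e$ with $|t|\le2r_i$.
\item The set $Y(x)$ consists of the points $y\ne x$ such that $y\in N_j$ and $\varphi_{j,y}(x)>0$ for some $j$. Thus we may take $M=2(k+1)(h+1)$.
\item A monitor with points $x$ and $y$ is active at level $i$ if $\dist(x,y)\le r_{i+1}$.
\end{enumerate}

\subsection{Cost analysis and implementation}

Parts A and B of Lemma~\ref{lemma:basic} use only the first three properties of Observation~\ref{observation:partition}, and \eqref{equation:increment} is a decomposition into the new candidate functions. Part C follows from \eqref{equation:variation}, with the constant $\kappa=4cs$. The active levels of a monitor still form a prefix. So Lemmas~\ref{lemma:potential} and~\ref{lemma:lower} hold with the same proofs. Lemma~\ref{lemma:upper} also holds with the same proof, once Lemma~\ref{lemma:good} is replaced by the following.

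\begin{lemma}
\label{lemma:good_planar}
The restriction of $G$ to $S$ is $K'$-Lipschitz, where $K'=2cs(K+8s)$.
\end{lemma}
\begin{proof}
The inactive levels of a monitor now contribute at most $8s\,\dist(x,y)$. So \eqref{equation:monitor} holds with $K+8s$ in place of $K+8$.

Let $x,x'\in S$ be at distance $\ell\ge1$. Let $j$ be the largest level with $r_j\ge c\ell$, or let $j=0$ if there is none. Then $r_j\le cs\ell$. We claim that some $\varphi_{j,y}$ is positive at both $x$ and $x'$. This is trivial for $j=0$. For $j>0$, the probability vectors $(\varphi_{j,y}(x))_y$ and $(\varphi_{j,y}(x'))_y$ are at $\ell_1$ distance at most $c\ell/r_j\le1$, so their supports intersect. Both $x$ and $x'$ are within distance $r_j$ of $y$. Hence $|G(x)-G(x')|\le2r_j(K+8s)\le K'\ell$.
\end{proof}

By $(*)$, every point lies in the supports of at most $(k+1)^2$ subproblems of each level. So Lemma~\ref{lemma:accurate} holds with a different constant.

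It remains to replace Lemma~\ref{lemma:local}. Given a subproblem $v_0$, fix a point $x_0$ in its support. For each level $j$ up to that of $v_0$, let $\Gamma(v_0)$ contain the subproblems of level $j$ whose support meets the ball of radius $8r_j/s^2$ around $x_0$. This radius is at most $\rho_{j+1}/4$. By $(*)$, the set $\Gamma(v_0)$ therefore has at most $(k+1)^2$ members at each level.

Let $v\in\Gamma(v_0)$ have level $i$. Its support has diameter at most $2r_{i+1}$, and the two points of a monitor relevant to $v$ are at most $r_{i+1}$ apart. So both points of such a monitor are within distance
\[
8r_i/s^2+3r_i/s\le8r_i/s\le8r_j/s^2
\]
of $x_0$, for every $j<i$. Thus every subproblem that affects the slope $p_i$ of this monitor belongs to $\Gamma(v_0)$. This is all that the proof of Lemma~\ref{lemma:local} requires. Since $h=O(\log\Phi)$ and $\Lambda=O(\log\log\Phi)$, we obtain our last result.

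\begin{theorem}
\label{theorem:planar}
Let $(X,\dist)$ be a fixed metric of spread $\Phi\ge4$ whose Nagata dimension and Nagata constant are bounded, such as the shortest-path metric of an edge-weighted planar graph or of a graph excluding a fixed minor. The transportation cost of a turnstile stream in $X$ can be approximated within a factor $O(\sqrt{\log\Phi\log\log\Phi})$, with probability at least $2/3$, using two passes and $\polylog(|X|\Phi U)$ bits of working space.
\end{theorem}

\end{document}
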